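# The Statistical Cost of Kernel Tuning on Time Series with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider active regression under adversarial noise, with a choice among $Q$ stationary kernels of statistical dimension $s$. On an interval, $\tilde O(s\log Q)$ samples are known to suffice. We study what happens when part of the interval is unavailable and error is measured only on the rest. Such gaps cost nothing when the kernel is known. We show that tuning also stays cheap under periodic and random gaps. However, deleting a carefully chosen 1% of the interval raises its cost to $\tilde\Theta(sQ)$, the price of fitting every kernel separately. This cost can be $\exp(\Omega(\sqrt{s/\log s}))$, and it is superpolynomial in $s$ even for a Spectral Mixture kernel with two cosine terms and one unknown frequency. Our lower bounds come from matching vector codes and Behrend spheres. Conversely, every hard instance for Spectral Mixture kernels yields a private information retrieval scheme.

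## 1 Introduction

Kernel Ridge Regression (KRR) is a standard tool for time series, and its accuracy depends on hyperparameters such as periods and lengthscales. Meyer and Musco [MM20] bound the number of samples needed to tune these hyperparameters under worst-case noise. After rescaling time to $[0,1]$, their problem is the following.

**Problem 1.** Let $\mathcal U$ be a family of stationary kernels, and let $\varepsilon>0$. A signal $y$ and a noise function $z$ are fixed but unknown. By querying $y+z$ at points of $[0,1]$, find $\tilde y$ such that, with probability at least $2/3$,
$$\|\tilde y-y\|_{[0,1]}^2\le C\Big(\|z\|_{[0,1]}^2+\varepsilon\min_{\mu\in\mathcal U}\mathrm{Energy}_\mu(y)\Big).$$

Here $\|f\|_A^2=\int_A|f|^2$, the factor $C$ is a constant, and $\mathrm{Energy}_\mu$ is the squared kernel norm. For $Q$ kernels of statistical dimension at most $s$, [MM20] solves Problem 1 with $\tilde O(s\log Q)$ samples. Tuning is therefore barely harder than fitting one kernel.

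This result assumes that every time is available. But telescopes stop for daylight and clouds, and sensors fail. We call the set of available times the *window*.

**Problem 2.** Let the window $X\subseteq[0,1]$ be a known finite union of intervals. By querying $y+z$ only at points of $X$, find $\tilde y$ such that, with probability at least $2/3$,
$$\|\tilde y-y\|_X^2\le C\Big(\|z\|_X^2+\varepsilon\min_{\mu\in\mathcal U}\mathrm{Energy}_\mu(y)\Big).$$

Problem 2 does not ask us to fill in the gaps, so it involves no extrapolation. If the kernel is known, leverage score sampling solves it with $O(s\log s)$ samples on *every* window. Any further cost is due to tuning. We ask whether tuning is still cheap, and find that the answer depends on where the gaps lie.

### 1.1 Prior work

The known-kernel problem is studied in [AKM+19]. That paper gives one sampling distribution that serves all stationary kernels on an interval, and [MM20] builds on this distribution. Gaussian and Laplace time distributions are treated in [EMM20]. Recent work on unknown frequencies and bands [CCSW26, Zha26] assumes a full interval, and the adaptive block-sparse Fourier transform of [CKSZ17] may query every time. We know of no earlier sample complexity bounds for tuning on windows with gaps.

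Uncertainty principles [DS89, Naz93] describe when a signal can be recovered *inside* its gaps. That is a different difficulty, which arises even with a known kernel. Astronomers have also long observed that gaps create aliases in period searches [Van18].

Our constructions borrow from other areas. Matching vector codes are due to Yekhanin [Yek08] and Efremenko [Efr12], the latter using set systems of Grolmusz [Gro00]. Placing the digits of integers on a sphere is Behrend's idea [Beh46], and spheres are used for matching vectors in [DGY11]. Private information retrieval (PIR) was introduced in [CGKS98]. What is new here is their connection to kernel tuning.

### 1.2 Contributions

- **Random and periodic gaps are harmless.** Suppose observing sessions recur periodically and each is lost independently at random. Then $\tilde O(s\log^2Q)$ samples suffice, for any number of sessions, session length and loss rate (Theorem 1).
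- **Worst-case gaps are as bad as possible.** Deleting 1% of the interval can force $\tilde\Omega(sQ)$ samples, even for adaptive algorithms (Theorem 3). This is tight. Hardness begins at a missing fraction of $1/s$, up to logarithms (Corollary 4). It occurs for very simple kernels (Theorem 5), and it can force $N^{1-o(1)}$ samples on a series of $N$ time slots when $s=N^{o(1)}$ (Theorem 6).
- **Hard windows give codes.** Any lower bound for Spectral Mixture tuning yields a PIR scheme (Theorem 7). In particular, raising our exponent $\sqrt s$ to a larger power of $s$ would improve the PIR schemes known to us.

The notation $\tilde O$, $\tilde\Omega$ hides powers of $\log(s/\varepsilon)$ and of the logarithm of the displayed bound.

## 2 Preliminaries

We write $e(x)=e^{2\pi ix}$, assume $\varepsilon\le1/2$ and $s\ge2$, and put $L=\log(2/\varepsilon)$. Our upper bounds hold with $C=48$ and use nonadaptive samples. Our lower bounds hold for every fixed $C\ge1$, with constants that may depend on $C$. They allow randomized, adaptive queries and arbitrary outputs.

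### 2.1 Shift Invariant Kernels

A finite positive measure $\mu$ on $\mathbb R$ defines the kernel $k_\mu(\Delta)=\int e(\xi\Delta)\,d\mu(\xi)$. Measures in $\mathcal U$ have mass at most 1. For $g\in L_2(\mu)$, let
$$[\mathcal F_\mu^*g](t)=\int g(\xi)e(\xi t)\,d\mu(\xi).$$
Then $\mathrm{Energy}_\mu(f)$ is the least $\|g\|_\mu^2$ with $f=\mathcal F_\mu^*g$ on $X$. Enlarging $\mu$ can only lower the energy. We also use the standard facts
$$\mathrm{Energy}_\mu(k_\mu(\cdot-t))\le k_\mu(0),\qquad \mathrm{Energy}_{\mu+\nu}(f+f')\le \mathrm{Energy}_\mu(f)+\mathrm{Energy}_\nu(f').\tag{1}$$

### 2.2 Statistical Dimension and Leverage

Let $\varphi_t\in L_2(\mu)$ be the function $\xi\mapsto e(-\xi t)$. For a bounded set $A$, let $\mathcal G_A=\int_A\varphi_t\varphi_t^*\,dt$. The *ridge leverage function* of $A$ is
$$\tau_{\mu,A}(t)=\langle\varphi_t,(\mathcal G_A+\varepsilon\mathcal I)^{-1}\varphi_t\rangle=\max_{g\ne0}\frac{|[\mathcal F_\mu^*g](t)|^2}{\|\mathcal F_\mu^*g\|_A^2+\varepsilon\|g\|_\mu^2}.$$
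The *statistical dimension* is always taken on the full interval:
$$s_\mu=\operatorname{tr}\big(\mathcal G_{[0,1]}(\mathcal G_{[0,1]}+\varepsilon\mathcal I)^{-1}\big).$$
It is monotone and subadditive in $\mu$, and $\int_A\tau_{\mu,A}\le s_\mu$ for $A\subseteq[0,1]$. Throughout, $|\mathcal U|=Q$ and $s_\mu\le s$ for all $\mu\in\mathcal U$.

### 2.3 Spectral Mixture Kernels

A Spectral Mixture (SM) kernel [WA13] is one whose measure is a symmetric mixture of Gaussians. By [AKM+19, Theorem 54] and subadditivity, a mixture of $q$ Gaussians with standard deviations at most $M$ satisfies
$$s_\mu=O(\bar s),\qquad \bar s:=q\,(M\sqrt L+L).\tag{2}$$

## 3 Technical Overview

Following [MM20], we control differences of candidate signals through pairs of kernels. Define
$$w(t)=\max_{\mu,\nu\in\mathcal U}\tau_{\mu+\nu,X}(t),\qquad S=\int_Xw(t)\,dt.$$
We call $S$ the *total leverage*.

**Algorithm 1 (Tuning on a window).**

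1. Draw $t_1,\dots,t_n$ independently from the density $w/S$ on $X$.
2. Define $\|f\|_n^2=\frac Sn\sum_i|f(t_i)|^2/w(t_i)$.
3. Minimize $\|\mathcal F_\mu^*g-(y+z)\|_n^2+\varepsilon\|g\|_\mu^2$ over $\mu\in\mathcal U$ and $g\in L_2(\mu)$.
4. Return the resulting KRR interpolant $\tilde y=\mathcal F_{\tilde\mu}^*\tilde g$.

**Claim 1.** *Algorithm 1 solves Problem 2 with $n=O(\bar S\log(\bar SQ))$ samples, where $\bar S=\max(S,2)$.*

In the other direction, tuning is expensive when different kernels can hide their signals in different parts of the window.

**Claim 2.** *Let $I_1,\dots,I_D\subseteq X$ be disjoint sets. Suppose signals $y_1,\dots,y_D$ satisfy*
$$\|y_i\|_{X\setminus I_i}^2+\varepsilon\min_{\mu\in\mathcal U}\mathrm{Energy}_\mu(y_i)<\frac1C\|y_i\|_X^2 .$$
*Then Problem 2 requires at least $D/3$ samples.*

Both claims are proven in Appendix A.

To see why gaps matter, consider a train of pulses with unknown period. On an interval, the pulses occupy a noticeable fraction of the time, so random samples find them. Now keep only $D$ short sessions. Suppose that for each session, some period places one pulse in that session and all other pulses in gaps. An algorithm must then search the sessions one at a time.

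The difficulty is to do this while keeping 99% of the interval. If the sessions lie on a grid of $N$ points, the pulses must be damped to $1/\mathrm{poly}(N)$ on the rest of the window. This multiplies the statistical dimension by $\log N$. We therefore need many sessions, few harmonics and small $\log N$. These correspond to the message length, the number of queries and the logarithm of the block length of a locally decodable code.

## 4 Gaps That Keep Tuning Cheap

We begin with a model of nightly observations interrupted by weather.

**Theorem 1.** *Fix $\mathcal U$, an integer $N\ge1$, a length $0<\ell\le1/N$, and $\alpha\in(0,1]$. Form $X$ by including each session $[j/N,\,j/N+\ell]$, for $0\le j<N$, independently with probability $\alpha$. Then*
$$\mathbb E\,S=O\big(sL^2\log(Q/\varepsilon)\big).$$
*Hence, with probability $0.99$ over $X$, Problem 2 can be solved with $\tilde O(s\log^2Q)$ samples.*

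The bound does not involve $N$, $\ell$ or $\alpha$, and $\alpha=1$ gives purely periodic gaps. The theorem covers sessions far longer than $1/s$. In that regime the window need not preserve the norms of signals, so we cannot simply treat $X$ as a random sample of $[0,1]$.

For arbitrary windows, we have the following bounds.

**Theorem 2.** *If $X$ is a union of $m$ intervals, then*
$$S=O\big(\min\{sQ,\ smL,\ 1/\varepsilon\}\big).$$
*If the gaps have total length at most $c/(sL)$, for a small universal constant $c$, then $S=O(sL)$.*

Both theorems are proven in Appendix B. The three general bounds are naive. The first pays separately for every kernel, the second pays separately for every interval, and the third ignores the statistical dimension. The next section shows that each can be essentially optimal.

## 5 Gaps That Make Tuning Expensive

**Theorem 3.** *There is a constant $c_0$ such that the following holds for all sufficiently large $Q$. Let $\beta\in(0,1/2]$, and suppose that*
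$$\beta s\ge c_0\Lambda,\qquad\text{where }\Lambda=\log Q\cdot\log(sQ)\cdot\log\log Q.$$
*Then there are:*

- *a window of $Q+1$ intervals with $|X|\ge1-\beta$,*
- *a parameter $\varepsilon$ with $L=O(\log(sQ)\log\log Q)$, and*
- *$Q$ SM kernels of statistical dimension at most $s$, differing in one scalar hyperparameter,*

*for which Problem 2 requires $\Omega(\beta sQ/\Lambda)$ samples.*

Theorem 3 is proven in Appendix C. For $\beta=0.01$, it matches both $sQ$ and $sm$ in Theorem 2 up to logarithms. So the logarithmic dependence on $Q$ in [MM20] becomes linear. Taking $Q$ as large as possible gives a bound in terms of $s$ and $\beta$.

**Corollary 4.** *For large $s$ and $(\log^3s)/s\le\beta\le1/2$, tuning SM kernels on a window with $|X|\ge1-\beta$ can require*
$$\exp\Big(\Omega\big(\sqrt{\beta s/\log s}\big)\Big)$$
*samples.*

*Proof.* Take $Q=\lfloor\exp(c\sqrt{\beta s/\log s})\rfloor$. Since $\log s\le\sqrt{\beta s/\log s}$ and $\log\log Q\le\log s$, we have $\Lambda\le c(1+c)\beta s$. Theorem 3 applies when $c$ is small. ∎

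With $\beta=(\log^5s)/s$, this bound is $s^{\Omega(\log s)}$, while $L=O(\log^3s)$. By Theorem 2, a missing fraction of $c/(sL)$ is always harmless. The threshold is therefore $1/s$, up to logarithms.

Hardness does not require many mixture components.

**Theorem 5.** *Fix $\beta\in(0,1/2]$. For all large $s$, there are a window with $|X|\ge1-\beta$, parameters $\sigma$ and $\varepsilon$, and a set of*
$$Q=\exp\big(\Theta(\log^2s/\log\log s)\big)$$
*frequencies $c$, with the following property. The kernels*
$$k_c(\Delta)=\tfrac12e^{-\sigma^2\Delta^2}\big(\cos\pi c\Delta+\cos3\pi c\Delta\big)$$
*have statistical dimension at most $s$, and Problem 2 requires $\Omega(Q)$ samples for this family.*

Theorem 5 is also proven in Appendix C. On the full interval, the same family can be tuned with $\tilde O(s)$ samples.

The windows above need a time grid with far more points than the resulting lower bound. Our last construction is nearly as hard as its grid permits. It uses kernels with discrete spectra.

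**Theorem 6.** *Fix $\beta\in(0,1/2]$. For infinitely many $N$, one can divide $[0,1]$ into $N$ equal slots and delete at most $\beta N$ of them so that the following holds. There is a family of at most $N$ kernels, with $1/\varepsilon=N^{1+o(1)}$ and*
$$s=\exp\big(O(\sqrt{\log N}\,\log\log N)\big),$$
*for which Problem 2 requires $N\exp(-O(\sqrt{\log N}))$ samples.*

Theorem 6 is proven in Appendix D. On this one instance, all three bounds of Theorem 2 are tight up to a factor $N^{o(1)}$. Restoring the deleted slots reduces the cost from $N^{1-o(1)}$ to $N^{o(1)}$.

## 6 From Hard Windows to Private Retrieval

In a PIR scheme, several servers hold the same database. A user sends one query to each server and recovers a chosen bit from the answers. The distribution of each individual query must not depend on which bit is wanted.

**Theorem 7.** *Let $X$ be any window. Let $\mathcal U$ consist of mixtures of at most $q$ Gaussians, with means in $[-W,W]$ and standard deviations at most $M$, where $M,W\ge1$. If $S\ge800$, then there is a $2q$-server PIR scheme for $\Omega(S)$ bits. It has error probability at most $1/50$ and communicates*
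$$O\big((M^2+\log(q/\varepsilon))^2+\log W\big)$$
*bits per server.*

Theorem 7 is proven in Appendix E. By Claim 1, any sample lower bound forces $S$ to be large, and so produces a PIR scheme.

This suggests why a square root appears in Corollary 4, whose instances satisfy $\bar s=O(s)$ for the bound $\bar s$ in (2). Suppose that some SM families, with $\log W$ and $\log Q$ polynomial in $\bar s$, required $\exp(\bar s^{1/2+\gamma})$ samples for a fixed $\gamma>0$. Since $S\le2/\varepsilon$, we would have $L=\Omega(\bar s^{1/2+\gamma})$, and so $q=O(\bar s^{1/2-\gamma})$. We would obtain PIR for $n$ bits with polylogarithmic communication and $O((\log n)^{1-2\gamma})$ servers. We know of no such scheme.

## 7 Conclusion

The cost of fitting a known kernel is bounded by its statistical dimension. The cost of tuning also depends on the arithmetic structure of the window. Our hard windows are engineered, and Theorem 1 shows that a common kind of missing data is safe. However, high coverage alone does not guarantee cheap tuning.

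Two questions remain. First, Theorem 5 uses four Gaussians, and we do not know whether two or three can force superpolynomial cost. Second, Theorem 1 fixes the kernel family before the gaps are drawn. We do not know whether a typical random window is good for all families simultaneously.

## A Sampling and Hiding Guarantees

**Imported Theorem 1** ([AKM+19, Lemma 43], in the operator form stated in [MM20]). *Let $w\ge\tau_{\mu,X}$ on $X$, and let $\bar S=\max(2,\int_Xw)$. Sample as in Algorithm 1, with $n\ge c\bar S\log(\bar S/\delta)$ for a universal constant $c$. With probability $1-\delta$, every $f=\mathcal F_\mu^*g$ satisfies*
$$\|f\|_X^2+\varepsilon\|g\|_\mu^2\le2\big(\|f\|_n^2+\varepsilon\|g\|_\mu^2\big).$$

*Proof of Claim 1.* This is the pairing argument of [MM20]. Let $y=\mathcal F_\nu^*h$ attain the minimum energy. Apply Imported Theorem 1 to $\mu+\nu$ for every $\mu\in\mathcal U$, with $\delta=1/(6Q)$.

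Put $R=\|z\|_n^2+\varepsilon\|h\|_\nu^2$. The choice of $\tilde y$ gives $\|\tilde y-y-z\|_n^2+\varepsilon\|\tilde g\|_{\tilde\mu}^2\le R$. By (1),
$$\|\tilde y-y\|_X^2\le2\Big(2\|\tilde y-y-z\|_n^2+2\|z\|_n^2+\varepsilon\|\tilde g\|_{\tilde\mu}^2+\varepsilon\|h\|_\nu^2\Big)\le8R .$$
Finally, $\mathbb E\|z\|_n^2=\|z\|_X^2$, so $\|z\|_n^2\le6\|z\|_X^2$ with probability at least $5/6$. ∎

*Proof of Claim 2.* Suppose an algorithm uses fewer than $D/3$ samples. On the input $y=z=0$, it must output the zero function with probability at least $2/3$. On that input, it queries some $I_i$ with probability less than $1/3$.

Now take $y=y_i$ and $z=-y_i\mathbf 1_{X\setminus I_i}$. The observations vanish outside $I_i$. With probability greater than $1/3$, the algorithm therefore sees only zeros and outputs zero. Its error is then $\|y_i\|_X^2$, which violates the guarantee. ∎

## B Leverage Bounds on Windows

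Fix a measure that is a sum of two members of $\mathcal U$, and write $\tau_A$ for its leverage function. The definition gives three properties:

- $\tau_A\le2/\varepsilon$.
- Enlarging $A$ can only decrease $\tau_A$.
- $\tau_A(t)$ is unchanged when $A$ and $t$ are translated or reflected together. Indeed, these operations multiply the vectors $\varphi_t$ by a common unimodular function, or conjugate them.

Let $\Gamma=2s(1+\ln(1+2/\varepsilon))=O(sL)$. The next lemma rests on the chain rule for Gaussian mutual information [Dun70].

**Lemma 1.** *For a finite union of intervals $A\subseteq[0,1]$, we have $\int_A\tau_{A\cap[0,x]}(x)\,dx\le\Gamma$.*

*Proof.* The map $x\mapsto\mathcal G_{A\cap[0,x]}$ is piecewise continuously differentiable in trace norm, and
$$\frac{d}{dx}\ln\det\big(\mathcal I+\mathcal G_{A\cap[0,x]}/\varepsilon\big)=\mathbf 1_A(x)\,\tau_{A\cap[0,x]}(x).$$
So the integral equals $\ln\det(\mathcal I+\mathcal G_A/\varepsilon)$. This is at most $\sum_i\ln(1+a_i)$, where the $a_i\le2/\varepsilon$ are the eigenvalues of $\mathcal G_{[0,1]}/\varepsilon$. To finish, use
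$$\ln(1+a)\le\frac a{1+a}\big(1+\ln(1+a)\big),\qquad\sum_i\frac{a_i}{1+a_i}\le2s.\qquad∎$$

### B.1 Proof of Theorem 2

The bound $S\le2/\varepsilon$ is immediate. The measure $\bar\mu=2\sum_{\mu\in\mathcal U}\mu$ dominates every pair, so $S\le s_{\bar\mu}\le2sQ$.

Next, let $t$ lie in an interval $I\subseteq[0,1]$. By reflection, assume $[t-|I|/2,t]\subseteq I$. Then $\tau_I(t)\le\tau_{[0,x]}(x)$ for all $0\le x\le|I|/2$. Averaging over $x$ and applying Lemma 1 gives
$$\tau_I(t)\le2\Gamma/|I|.$$
Each interval of $X$ therefore contributes at most $2\Gamma$ to $S$.

Finally, suppose the gaps have total length at most $1/(4\Gamma)$. Since $\tau_{[0,1]}\le2\Gamma$, they contribute at most half of $\|f\|_{[0,1]}^2+\varepsilon\|g\|^2$, for any $f=\mathcal F^*g$. Hence $\tau_X\le2\tau_{[0,1]}\le4\Gamma$. ∎

### B.2 Proof of Theorem 1

Fix a time $t$ inside a session, at distance $\delta>0$ from the nearer endpoint of that session. Let $H=\lceil N/2\rceil$. By reflection, assume that at least $H-1$ sessions precede it. Set
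$$r=\lceil\log_2(Q^2/\varepsilon)\rceil,\qquad p=\alpha/r .$$

We first bound the expected leverage for a sparser window. Let $A$ contain $[t-\delta,t+\delta]$. For $1\le j<H$, let it also contain $[t-j/N-\delta,\,t-j/N+\delta]$, independently with probability $p$.

For comparison, let $B$ contain each block $[j/N,\,j/N+\delta]$, for $0\le j<H$, independently with probability $p$. Fix $x$ in one of these blocks and condition on $x\in B$. The block $j$ places earlier, when translated by $t-x$, lies in the $j$th potential interval of $A$. So we can couple the two sets so that
$$(B\cap[0,x])+t-x\subseteq A.$$
By Lemma 1,
$$\Gamma\ge\mathbb E\int_B\tau_{B\cap[0,x]}(x)\,dx\ge pH\delta\cdot\mathbb E\,\tau_A(t).$$
Thus $\tau_A(t)\le4r\Gamma/(\alpha N\delta)$ with probability at least $1/2$.

We now amplify this probability. Since $1-(1-p)^r\le\alpha$, the window $X$, conditioned on $t\in X$, can be coupled to contain $r$ independent copies of $A$. Its leverage at $t$ is at most that of each copy. So the same bound holds for $\tau_X(t)$, except with probability $2^{-r}\le\varepsilon/Q^2$.

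Take a union bound over pairs of kernels, and use $w\le2/\varepsilon$ on the failure event. This gives
$$\mathbb E[\mathbf 1_X(t)w(t)]\le\min\Big\{\frac{4r\Gamma}{N\delta},\frac2\varepsilon\Big\}+2 .$$
Integrating over the $N$ sessions, with $u=N\delta$, yields
$$\mathbb E\,S\le2+2\int_0^{1/2}\min\Big\{\frac{4r\Gamma}u,\frac2\varepsilon\Big\}\,du=O(r\Gamma L).$$
The sample bound follows from Markov's inequality and Claim 1. ∎

## C Spectral Mixture Lower Bounds

### C.1 From Isolated Integers to Windows

**Lemma 2.** *Let $P(\zeta)=\sum_{l=0}^{q-1}p_l\zeta^l$ satisfy $P(1)=1$ and $\sum_l|p_l|\le3$. Suppose integers $n_1,\dots,n_D\in[0,N)$ and reals $\theta_1,\dots,\theta_D\in[0,1]$ satisfy*
$$\big|P\big(e(\theta_i(n_j-n_i))\big)\big|\le1/D\qquad(i\ne j).\tag{3}$$
*Let $K\ge1$ be an integer and let $\beta\in(0,1/2]$. Assume $D>176C$ and $N\ge\max(q,K,1/\beta)$.*

*Then Problem 2 requires $\Omega(DK/C)$ samples for some window of $D+1$ intervals with $|X|\ge1-\beta$, and some family of $D$ SM kernels with $qK$ Gaussians each. The means and $1/\varepsilon$ are bounded by $N^{O(1)}$, and $\bar s=O(qK\log N/\beta)$.*

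*Proof.* By (3), the $n_i$ are distinct, so $D\le N$. Set
$$t_i=\frac{\beta n_i}{2N},\quad c_i=\frac{2N\theta_i}\beta,\quad\omega=\frac\beta{100qND},\quad\varepsilon=\frac\omega{qDK},\quad\sigma=\frac2\beta\sqrt{\ln(1/\varepsilon)} .$$
Then $1/\varepsilon\le100N^7$ and $\sigma\omega\le1/10$. The sessions $I_i=[t_i,t_i+\omega]$ are disjoint and lie in $[0,\beta/2]$. Let
$$X=[\beta,1]\cup I_1\cup\dots\cup I_D.$$

**Kernels.** Write $\mathsf D_a(x)=\frac1a\sum_{l=0}^{a-1}e\big((l-\frac{a-1}2)x\big)$ for the normalized Dirichlet kernel. Define
$$k_i(\Delta)=e^{-\sigma^2\Delta^2}\,\mathsf D_q(c_i\Delta)\,\mathsf D_K(\Delta/\omega).$$
The measure of $k_i$ is a symmetric mixture of $qK$ Gaussians with equal weights and standard deviation $O(\sigma)$. This gives the stated bound on $\bar s$. Only the frequency $c_i$ depends on $i$.

**Signals.** Divide each session into $J=\max(1,\lfloor K/(72C)\rfloor)$ equal pieces. For a piece of $I_i$ with midpoint $a$, let
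$$y(t)=e^{-\sigma^2(t-t_i)^2}\;e\big(-\tfrac{q-1}2c_it\big)\;P\big(e(c_i(t-t_i))\big)\;\mathsf D_K\big((t-a)/\omega\big).$$
Expanding gives one term for each Gaussian of $k_i$, with a coefficient of modulus $|p_l|/K$. Each Gaussian has mass $1/(qK)$. So (1) bounds the energy of $y$ by $q\sum_l|p_l|^2\le9q$.

**Concentration.** The factor $P(e(c_i(t-t_i)))$ has derivative at most $12\pi qN/\beta$ in modulus. It thus changes by less than $0.4/D$ across any session. Its modulus is at least $0.6$ on $I_i$, and by (3) at most $2/D$ on every other session.

The last factor of $y$ has mean square $1/K$ on each session. Therefore
$$\|y\|_X^2\ge\frac\omega{4K}.$$
There are four contributions to the left side of Claim 2.

- The other sessions contribute at most $4\omega/(DK)$.
- On $[\beta,1]$ the Gaussian factor is at most $\varepsilon$. This interval contributes at most $9\varepsilon^2\le9\omega/(DK)$.
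- The energy term is at most $9q\varepsilon=9\omega/(DK)$.
- If $J>1$, the other pieces of $I_i$ contribute at most $9\omega J/K^2$. This follows by integrating the square of the bound $|\mathsf D_K(x)|\le1/(2K|x|)$ over $1/(2J)\le|x|\le1/2$.

Relative to $\|y\|_X^2$, the first three total at most $88/D<1/(2C)$. The fourth, when present, is at most $36J/K\le1/(2C)$. Claim 2 now applies to the $DJ$ pieces. ∎

### C.2 From Matching Vectors to Isolated Integers

**Lemma 3.** *Let $u_i,v_i\in\{0,\dots,r-1\}^h$ satisfy $\langle u_i,v_i\rangle\equiv0\pmod r$, where $r\ge2$. Let $b$ be a positive multiple of $r$. There are integers $n_i\in[0,b^h)$ and reals $\theta_i\in[0,1)$ such that, for all $i$ and $j$, the number $\theta_i(n_j-n_i)$ is within $2hr/b$ of $\langle u_j,v_i\rangle/r$ modulo 1.*

*Proof.* Take
$$n_j=\sum_{l=0}^{h-1}u_{j,l}b^l,\qquad\theta_i=\frac1r\sum_{l'=0}^{h-1}v_{i,l'}b^{-l'}\bmod1,$$
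and expand $\theta_in_j$. Terms with $l>l'$ are integers. Terms with $l=l'$ sum to $\langle u_j,v_i\rangle/r$. Terms with $l<l'$ sum to a number in $[0,2hr/b]$. Subtracting the same expansion for $\theta_in_i$ proves the lemma. ∎

### C.3 Proof of Theorem 3

Let $h=\lceil64\ln Q\rceil$, and choose $Q$ independent uniformly random subsets $U_i$ of an $h$-element set. By Hoeffding's inequality, for $i\ne j$,
$$\Pr\big[|U_j\setminus U_i|<h/8\big]\le e^{-h/32}\le Q^{-2}.$$
So some choice has $|U_j\setminus U_i|\ge h/8$ for all $i\ne j$.

Let $u_i$ be the indicator of $U_i$, and let $v_i$ be the indicator of its complement. Apply Lemma 3 with $r=2h$ and $b=64hr$. For $i\ne j$, the phase $\theta_i(n_j-n_i)$ lies in $[1/32,17/32]$ modulo 1.

Take $P(\zeta)=((1+\zeta)/2)^{4h}$. At these phases,
$$|P|\le\cos(\pi/32)^{4h}\le e^{-h/64}\le1/Q.$$
Thus (3) holds with $D=Q$ and $q=4h+1$.

Put $N=b^h\lceil s\rceil$. Then $\log N=O(\log(sQ)\log\log Q)$, so $q\log N=O(\Lambda)$. Put $K=\lfloor\beta s/(c_0\Lambda)\rfloor\ge1$. For a large constant $c_0$, we have $K\le s$ and $1/\beta\le s$, so Lemma 2 applies. Its kernels have statistical dimension at most $s$, and it gives the lower bound $\Omega(QK)=\Omega(\beta sQ/\Lambda)$. ∎

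### C.4 Proof of Theorem 5

**Imported Theorem 2** ([Gro00], in the form used by [Efr12]). *There is a constant $c>0$ such that, for every large $h$, there are $D=\lfloor\exp(c\log^2h/\log\log h)\rfloor$ vectors $u_i\in\mathbb Z_6^h$ with $\langle u_i,u_i\rangle=0$ and with $\langle u_i,u_j\rangle\in\{1,3,4\}$ for $i\ne j$.*

Take $h=\lfloor s^{1/3}\rfloor$. Apply Lemma 3 with $v_i=u_i$, $r=6$ and $b=720hD$. The phase error is at most $1/(60D)$.

We use the complex version of Efremenko's four-term decoding polynomial,
$$P(\zeta)=\prod_{a\in\{1,3,4\}}\frac{\zeta-e(a/6)}{1-e(a/6)} .$$
The moduli of its coefficients sum to at most $8/(2\sqrt3)<3$. So $x\mapsto P(e(x))$ is $60$-Lipschitz, and (3) holds.

Apply Lemma 2 with $q=4$, $K=1$ and $N=b^h$. Since $\mathsf D_4(x)=\frac12(\cos\pi x+\cos3\pi x)$, the kernels have the required form. Their statistical dimension is $O(h\log^2h/\beta)$, which is at most $s$ for large $s$. The family has $Q=D$ members and requires $\Omega(D)$ samples. ∎

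## D Proof of Theorem 6

Shift time to $[-1/2,1/2]$. Let $\rho\in(\beta/8,\beta/4]$ be a power of two, so that $\rho\le1/8$. For a large integer $d$, set
$$b=2^d,\quad N=b^{d+2},\quad\lambda=\ln N,\quad\varepsilon=\frac1{bN},\quad\mathbf a=(1,b,\dots,b^{d-1}).$$

**A sphere of times.** The points $t\mathbf a\bmod1$, for $t\in b^{-d}\mathbb Z$, form a subgroup of $\mathbb R^d/\mathbb Z^d$ of order $b^d$. Every nonzero element has a coordinate at distance at least $1/b$ from the integers. Indeed, if $t=nb^{-j}$ with $b\nmid n$ and $1\le j\le d$, then one coordinate is $n/b$.

By averaging, some cube of side $\rho$ contains at least $(\rho b)^d$ elements of the subgroup. Subtracting one of them gives at least that many elements in $[-\rho,\rho]^d$.

The squared norms of these elements lie in $[0,d/64]$. By pigeonhole, there is a set $V$ of them with
$$|V|\ge\frac{(\rho b)^d}{db^2}=N\exp\big(-O(\sqrt{\log N})\big)$$
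whose squared norms differ by at most $1/(4b^2)$. For distinct $u,v\in V$,
$$\langle u,u-v\rangle=\tfrac12\big(|u-v|^2+|u|^2-|v|^2\big)\ge\frac3{8b^2}.\tag{4}$$

Let $t_u$ be the first coordinate of $u$, so that $u\equiv t_u\mathbf a$ modulo 1. Define
$$I_u=[t_u,t_u+1/N],\qquad X=\{2\rho\le|t|\le1/2\}\cup\bigcup_{u\in V}I_u .$$
For large $d$, this window is a union of slots. It misses length at most $4\rho\le\beta$.

**Kernels.** For $u\in V$, let
$$\mathbf A_u=\lambda(\rho^{-2}\mathbf I+16b^4uu^\top),\qquad G_u(x)=e^{-\pi x^\top\mathbf A_ux},\qquad\Theta_u(x)=\sum_{n\in\mathbb Z^d}G_u(x+n).$$
For $x\in[-1/2,1/2]^d$ we have $|x+n|\ge|n|/2$. Hence
$$0\le\Theta_u(x)-G_u(x)\le\sum_{n\ne0}e^{-16\pi\lambda|n|^2}\le1/N.\tag{5}$$

Define $k_u(\Delta)=\Theta_u(\Delta\mathbf a)/\Theta_u(0)$. By Poisson summation, this kernel comes from a probability measure on the integers. Each $n\in\mathbb Z^d$ contributes mass at most $\exp(-\pi n^\top\mathbf A_u^{-1}n)$ to the frequency $\langle n,\mathbf a\rangle$.

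**Statistical dimension.** Integer frequencies are orthonormal on a unit interval. So the statistical dimension is the sum of $x/(x+\varepsilon)$ over the masses $x$ of the frequencies. This function of $x$ is subadditive, and it is at most $(x/\varepsilon)^{1/\lambda}\le e^2x^{1/\lambda}$. Applying Poisson summation again, the dimension is at most
$$e^2\sum_ne^{-\pi n^\top(\lambda\mathbf A_u)^{-1}n}=e^2\sqrt{\det(\lambda\mathbf A_u)}\sum_nG_u(n)^\lambda\le2e^2(\lambda/\rho)^db^2\sqrt d .$$
This is $\exp(O(d\log d))$, and $d=\Theta(\sqrt{\log N})$.

**Concentration.** Let $y_u=k_u(\cdot-t_u)$, which has energy at most 1. For $0\le\eta\le1/N$, we have
$$\|\eta\mathbf a\|_1\le2b^{-3},\qquad|\langle u,\eta\mathbf a\rangle|\le b^{-3}/4.$$
We consider three cases.

- On $I_u$, we have $G_u(\eta\mathbf a)=1-o(1)$. Hence $y_u\ge1/2$.
- On $I_v$ with $v\ne u$, the argument of $\Theta_u$ is congruent to $x=v-u+\eta\mathbf a\in[-1/2,1/2]^d$. By (4), $|\langle u,x\rangle|\ge1/(4b^2)$. Hence $G_u(x)\le1/N$.
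- When $|t|\ge2\rho$, the first coordinate $t-t_u$ is at distance at least $\rho$ from the integers. After reducing the argument modulo 1, we again have $G_u\le1/N$.

By (5), $y_u\le2/N$ on $X\setminus I_u$. Therefore
$$\|y_u\|_{X\setminus I_u}^2+\varepsilon\le\frac4{N^2}+\frac1{bN}=o(1/N),\qquad\|y_u\|_X^2\ge\frac1{4N}.$$
Claim 2 gives a lower bound of $|V|/3$. ∎

## E Proof of Theorem 7

The scheme follows the decoding pattern of [Efr12], with high-leverage signals in place of decoding polynomials.

**Choosing database positions.** For each $t\in X$, take a signal $f_t=\mathcal F_{\mu+\nu}^*g_t$ attaining the leverage $w(t)$. Normalize it so that
$$\|f_t\|_X^2+\varepsilon\|g_t\|_{\mu+\nu}^2=1,\qquad f_t(t)=\sqrt{w(t)} .$$
Draw $n=\lfloor S/400\rfloor$ independent times $t_i$ from $w/S$, and put
$$a_{ij}=f_{t_i}(t_j)/\sqrt{w(t_j)}.$$
Then $a_{ii}=1$, and $\mathbb E|a_{ij}|^2\le1/S$ for $i\ne j$.

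Call $i$ *good* if three conditions hold: $\sum_{j\ne i}|a_{ij}|^2\le1/100$, $w(t_i)\ge1$, and no other $t_j$ is within $\varepsilon$ of $t_i$. These fail with probabilities at most $100n/S$, $1/S$ and $4n/S$ respectively, the last because $w\le2/\varepsilon$. So some outcome has at least $n/2$ good indices. Fix such an outcome, and keep only its good indices. They label the database bits $x_j\in\{\pm1\}$.

**Separating the components.** Fix $i$. Round the mean of each of the at most $2q$ Gaussians behind $f_{t_i}$ to the nearest multiple of $1/2$, written $\kappa_l/2$. Then
$$f_{t_i}(t)=\sum_le(\kappa_lt/2)\,\psi_l(t),\qquad\psi_l(t)=\int g_{t_i}(\xi)\,e\big((\xi-\kappa_l/2)t\big)\,d\mu_l(\xi),$$
where $\mu_l$ is the $l$th weighted Gaussian.

By Cauchy–Schwarz, $|\psi_l|\le\varepsilon^{-1/2}$. Combining Cauchy–Schwarz with the Gaussian moment bound, the $r$th Taylor coefficient of $\psi_l$ has modulus at most $\varepsilon^{-1/2}(c_1M/\sqrt r)^r$ for $r\ge1$ and a universal $c_1$.

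Truncate the Taylor series at degree $R=O(M^2+\log(q/\varepsilon))$. The error on $[0,1]$ is then at most $\varepsilon/(120q)$. The moduli of the coefficients sum to at most $2^{O(R)}$.

**The protocol.** Let $N$ be a sufficiently large integer, polynomial in $qW/\varepsilon$, and put $n_j=\lfloor Nt_j/2\rfloor$. Since the kept times are $\varepsilon$-separated, the $n_j$ are distinct modulo $N$. On a query $\kappa\in\mathbb Z_N$, a server returns the numbers
$$\sum_jx_j\,w(t_j)^{-1/2}\,t_j^{\,r}\,e(\kappa n_j/N),\qquad0\le r\le R,$$
each rounded to $O(R)$ bits.

To retrieve $x_i$, the user draws a uniform $\xi\in\mathbb Z_N$ and sends $\xi+\kappa_l\bmod N$ to server $l$. Any unused server receives a uniform query. Each query is uniform, so the scheme is private. The communication is $O(R^2+\log N)$ bits per server.

**Correctness.** Combining the answers with the Taylor coefficients, the user approximates
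$$Y=\sum_jx_j\,a_{ij}\,e(\xi n_j/N).$$
There are three sources of error: truncation, rounding, and replacing $e(\kappa_lt_j/2)$ by $e(\kappa_ln_j/N)$. Since $n\le2/\varepsilon$ and $w(t_j)\ge1$, our choices make each at most $1/30$. So the user knows $Y$ to within $1/10$.

By orthogonality of the characters of $\mathbb Z_N$,
$$\mathbb E_\xi\big|e(-\xi n_i/N)\,Y-x_i\big|^2=\sum_{j\ne i}|a_{ij}|^2\le\frac1{100}.$$
The user outputs the sign of the real part of their estimate of $e(-\xi n_i/N)Y$. By Chebyshev's inequality, this equals $x_i$ except with probability at most $1/81$. ∎
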